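# A Short Convergence Proof for the Randomized Average Block Gauss-Seidel–Kaczmarz Method for Inconsistent Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wu and Wei introduced the BRGS-RK method for the factorized system $UVx=b$ and bounded its mean square error. We give a short proof of their theorem, assuming as they do that $U$ has full column rank, the inner system is consistent and the step size is admissible. One second-moment estimate controls both halves of the iteration, and the triangle inequality joins them. The resulting bound has no free parameter, always decays geometrically, and is attained in an example. It implies their first estimate for every $\varepsilon>0$ and their second for $0<\varepsilon\le1$; the second can fail for larger $\varepsilon$. We also show that their bound for the greedy variant is false as printed, and prove a replacement when $V$ has full row rank.

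**Keywords:** inconsistent factorized linear system, average block Gauss-Seidel, average block Kaczmarz, mean square convergence

**MSC:** 15A06, 65F10, 65F20

## 1. Introduction

Let $U\in\mathbb R^{m\times k}$, $V\in\mathbb R^{k\times n}$ and $b\in\mathbb R^m$. We seek the minimum norm least squares solution of

$$UVx=b \tag{1}$$

without forming $A=UV$. Interlaced methods alternate one step for the outer system

$$Uy=b \tag{2}$$

with one step for the inner system

$$Vx=y. \tag{3}$$

Ma et al. [2] introduced this scheme with Kaczmarz-type steps. Zhao et al. used Gauss-Seidel steps for (2) in [3] and averaged blocks in [4]. Du [5] treated regularized problems, and Castillo et al. [6] treated tensor systems. Zhang, Wu and Wei [1] combined average block Gauss-Seidel and Kaczmarz steps in the BRGS-RK method. Its convergence theorem [1, Theorem 1] is the subject of this paper.

The closest earlier proof is that of Du, Si and Sun [7, Lemma 6 and Theorem 7] for the extended average block Kaczmarz method. The proofs in [1, 5] have the same plan. They introduce an auxiliary iterate that uses the exact right-hand side, and make three separate estimates: for the outer iteration, for the auxiliary iterate, and for its distance to the true iterate. Young's inequality then combines these, which puts a parameter $\varepsilon$ into the recursion.

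We write both updates with one kind of random matrix and compute its second moment once. All three estimates follow from that computation, and the recursion is linear in the root mean square error. No auxiliary iterate, separate Gauss-Seidel analysis or Young inequality is needed. The complete argument is Lemma 1 and Theorem 1, and Corollary 1 converts it to the form stated in [1].

The ingredients are known. The link between Gauss-Seidel steps and Kaczmarz steps on the transposed matrix appears in Dumitrescu [8]. Du and Sun [9] describe block methods by unbiased random matrices. Loizou and Richtárik [10] use square-root recursions for inexact projection methods, and our splitting of the error into two terms is implicit in [7]. The contribution here is the shorter argument obtained by combining these ideas, and the sharp bound it gives.

Section 2 fixes the notation. Section 3 proves the main theorem and then treats the greedy variant. Section 4 gives two exact examples, and Section 5 concludes.

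## 2. Notation and preliminaries

We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The range, pseudoinverse and smallest nonzero singular value of $M$ are $\mathcal R(M)$, $M^\dagger$ and $\sigma_{\min}(M)$. For an index set $J$, $M_{J,:}$ and $M_{:,J}$ are the row and column submatrices and $v^J$ is the subvector. For a random vector $w$, put

$$\|w\|_{\mathbb E}=\big(\mathbb E\|w\|_2^2\big)^{1/2}.$$

This is the $L^2$ norm, so it satisfies the triangle inequality.

Throughout, $U$ has full column rank, $V\neq0$, and (3) is consistent for $y=y_\star:=U^\dagger b$. Consistency is the standing assumption of [1], and it is automatic if $V$ has full row rank. Set

$$x_\star=V^\dagger y_\star,\qquad \kappa_U=\|U^\dagger\|_2\|U\|_2\ge1 .$$

The vector $Ax_\star=Uy_\star$ is the projection of $b$ onto $\mathcal R(U)\supseteq\mathcal R(A)$, and $x_\star\in\mathcal R(V^T)=\mathcal R(A^T)$. Hence $x_\star=A^\dagger b$.

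Fix a partition $\{J_1,\dots,J_s\}$ of $\{1,\dots,k\}$ and a step size $\alpha>0$. For a nonzero matrix $M$ with $k$ rows, write $G\sim\mathcal G(M)$ if

$$G=\alpha\,\frac{(M_{J_i,:})^T I_{J_i,:}}{\|M_{J_i,:}\|_F^2}\quad\text{with probability}\quad\frac{\|M_{J_i,:}\|_F^2}{\|M\|_F^2}.$$

Zero blocks are never drawn, and are omitted from sums and maxima. Define

$$\gamma(M)=\max_i\frac{\|M_{J_i,:}\|_2^2}{\|M_{J_i,:}\|_F^2},\qquad c(M)=\frac{\alpha\sqrt{\gamma(M)}}{\|M\|_F},\qquad q(M)=1-\big(2\alpha-\alpha^2\gamma(M)\big)\frac{\sigma_{\min}^2(M)}{\|M\|_F^2}.$$

We use the abbreviations

$$\gamma_{\max}=\gamma(V),\quad \tilde\mu_{\max}=\gamma(U^T),\quad c=c(V),\quad \xi=q(V),\quad \rho=q(U^T).$$

Here $\gamma_{\max}$, $\tilde\mu_{\max}$ and $\xi$ are the constants of [1, Theorem 1].

## 3. The BRGS-RK method

In this notation, [1, Algorithm 5] reads as follows.

**Algorithm 1** The BRGS-RK method

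For $t=0,1,\dots$, draw $H_t\sim\mathcal G(U^T)$ and $G_t\sim\mathcal G(V)$, all draws being independent, and set

$$y_{t+1}=y_t+H_t^T(b-Uy_t),\qquad x_{t+1}=x_t+G_t(y_{t+1}-Vx_t).$$

**Lemma 1** Let $0<\alpha<2/\gamma(M)$ and $G\sim\mathcal G(M)$. Let $u\in\mathcal R(M^T)$ and $v\in\mathbb R^k$ be random vectors independent of $G$. Then

$$\|Gv\|_{\mathbb E}\le c(M)\|v\|_{\mathbb E},\qquad \|u-GMu\|_{\mathbb E}\le\sqrt{q(M)}\,\|u\|_{\mathbb E},$$

and $0\le q(M)<1$.

**Proof.** By independence we may take $u$ and $v$ fixed. Since the blocks partition the indices,

$$\mathbb E\|Gv\|_2^2=\frac{\alpha^2}{\|M\|_F^2}\sum_i\frac{\|(M_{J_i,:})^Tv^{J_i}\|_2^2}{\|M_{J_i,:}\|_F^2}\le\frac{\alpha^2\gamma(M)}{\|M\|_F^2}\|v\|_2^2 .$$

Using this with $v=Mu$, together with $\mathbb EG=\alpha M^T/\|M\|_F^2$, gives

$$\mathbb E\|u-GMu\|_2^2\le\|u\|_2^2-\big(2\alpha-\alpha^2\gamma(M)\big)\frac{\|Mu\|_2^2}{\|M\|_F^2}\le q(M)\|u\|_2^2 .$$

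The last step uses $2\alpha-\alpha^2\gamma(M)>0$ and $\|Mu\|_2\ge\sigma_{\min}(M)\|u\|_2$. The former gives $q(M)<1$, and taking $u\ne0$ gives $q(M)\ge0$. □

**Theorem 1** Under the assumptions of Section 2, let $0<\alpha<2/\max(\gamma_{\max},\tilde\mu_{\max})$, $x_0\in\mathcal R(V^T)$ and $y_0\in\mathbb R^k$. Then Algorithm 1 satisfies

$$\|x_t-x_\star\|_{\mathbb E}\le\xi^{t/2}\|x_0-x_\star\|_2+c\,\kappa_U\|y_0-y_\star\|_2\sum_{\ell=0}^{t-1}\xi^{\ell/2}\rho^{(t-\ell)/2}. \tag{4}$$

In particular, $x_t\to A^\dagger b$ in mean square and almost surely.

**Proof.** Put $z_t=U(y_t-y_\star)\in\mathcal R(U)$ and $e_t=x_t-x_\star$. Every $G_t$ maps into $\mathcal R(V^T)$, so $e_t\in\mathcal R(V^T)$. We have $H_t^T(b-Uy_\star)=0$ by the normal equations, $UH_t^T=H_tU^T$ by the definition of $H_t$, and $Vx_\star=y_\star$. Therefore

$$z_{t+1}=z_t-H_tU^Tz_t,\qquad e_{t+1}=(e_t-G_tVe_t)+G_t(y_{t+1}-y_\star).$$

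Lemma 1 with $M=U^T$ gives $\|z_t\|_{\mathbb E}\le\rho^{t/2}\|z_0\|_2$. Since $y_t-y_\star=U^\dagger z_t$,

$$\|y_t-y_\star\|_{\mathbb E}\le\kappa_U\rho^{t/2}\|y_0-y_\star\|_2 . \tag{5}$$

The matrix $G_t$ is independent of $(e_t,y_{t+1})$. The triangle inequality and Lemma 1 with $M=V$ therefore give

$$\|e_{t+1}\|_{\mathbb E}\le\sqrt\xi\,\|e_t\|_{\mathbb E}+c\,\|y_{t+1}-y_\star\|_{\mathbb E}.$$

Inserting (5) and iterating proves (4). As $\xi,\rho<1$, it follows that $\mathbb E\sum_t\|e_t\|_2^2<\infty$, which gives both kinds of convergence. □

**Corollary 1** In Theorem 1 take $x_0=0$ and $y_0=0$, and put $\varsigma=\kappa_U^2\rho$ and $\tilde\varsigma=\max\{\xi,\varsigma\}$. For every $\varepsilon>0$ and $t\ge1$,

$$\mathbb E\|x_t-x_\star\|_2^2\le(1+\varepsilon)^t\xi^t\|x_\star\|_2^2+\frac{(1+1/\varepsilon)\alpha^2\gamma_{\max}}{\|V\|_F^2}\|y_\star\|_2^2\sum_{\ell=0}^{t-1}\varsigma^{t-\ell}(1+\varepsilon)^\ell\xi^\ell \tag{6}$$

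$$\le(1+\varepsilon)^t\tilde\varsigma^{\,t}\left(\|x_\star\|_2^2+\frac{(1+1/\varepsilon)\alpha^2\gamma_{\max}}{\varepsilon\|V\|_F^2}\|y_\star\|_2^2\right). \tag{7}$$

**Proof.** Give the $\ell$-th summand of (4) the weight $\varepsilon(1+\varepsilon)^{-\ell-1}$, and give the leading term the weight $(1+\varepsilon)^{-t}$. These weights $p_j$ sum to one, so $(\sum w_j)^2\le\sum w_j^2/p_j$ by Cauchy–Schwarz. Together with $\kappa_U^2\rho^{t-\ell}\le\varsigma^{t-\ell}$, this gives (6). For (7), use $\sum_{\ell<t}(1+\varepsilon)^\ell\le(1+\varepsilon)^t/\varepsilon$. □

**Remark 1** Theorem 1 of [1] states convergence and two upper bounds for the error. Both bounds implicitly use zero initial vectors and are written with $t+1$ in place of our $t$.

- The first is (6) with an additional nonnegative summand $\ell=t$. It therefore holds for every $\varepsilon>0$.
- The second is (7) with $\varepsilon^2$ in place of $\varepsilon$ in the denominator. (Its undefined symbol $\delta_{\max}$ is $\gamma_{\max}$, as the proof in [1] shows.) It therefore holds for $0<\varepsilon\le1$. Example 1 shows that it can fail for $\varepsilon=2$, whereas (7) holds for all $\varepsilon>0$.

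**Remark 2** The bounds involving $\varsigma$ do not by themselves give convergence. From $2\alpha-\alpha^2\tilde\mu_{\max}\le1/\tilde\mu_{\max}$ and $\|U\|_2^2\le\tilde\mu_{\max}\|U\|_F^2$ we get $\varsigma\ge\kappa_U^2-1$. Thus $\varsigma\ge1$ whenever $\kappa_U\ge\sqrt2$. In contrast, (4) gives $\mathbb E\|x_t-x_\star\|_2^2=O(t^2\max\{\xi,\rho\}^t)$ for every $\kappa_U$.

We turn to the greedy variant, which is not needed for the results above. Let $M$ have full row rank. A *greedy step* for $Mx=f$ starts from the residual $r=f-Mx$. If $r=0$, it leaves $x$ unchanged. Otherwise it forms

$$\tau=\frac12\left(\frac1{\|r\|_2^2}\max_i\frac{r_i^2}{\|M_{i,:}\|_2^2}+\frac1{\|M\|_F^2}\right),\qquad S=\big\{i:\ r_i^2\ge\tau\|r\|_2^2\|M_{i,:}\|_2^2\big\}.$$

With $\eta$ equal to $r$ on $S$ and zero elsewhere, it returns

$$x^+=x+\frac{\eta^Tr}{\|M^T\eta\|_2^2}M^T\eta .$$

The maximum in $\tau$ is at least the weighted mean $\|r\|_2^2/\|M\|_F^2$. Hence $\tau\ge1/\|M\|_F^2$ and $S$ contains every maximizing index. In these terms, [1, Algorithm 6] reads as follows.

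**Algorithm 2** The GBRGS-RK method

For $t=0,1,\dots$:

1. Form $\eta$ from $M=U^T$ and $r=U^T(b-Uy_t)$, and set $y_{t+1}=y_t+(\eta^Tr/\|U\eta\|_2^2)\,\eta$. If $r=0$, set $y_{t+1}=y_t$.
2. Obtain $x_{t+1}$ from $x_t$ by a greedy step for $Vx=y_{t+1}$.

The bound printed in [1, Theorem 2] is false; see Example 2. Our replacement uses the following estimate, due to Chen and Huang [11] (see also [12]).

**Lemma 2** Let $M$ have full row rank, $x\in\mathcal R(M^T)$ and $\hat x=M^\dagger f$. Then $x^+\in\mathcal R(M^T)$ and $\|x^+-\hat x\|_2^2\le\omega\|x-\hat x\|_2^2$, where $\omega=0$ if $r=0$, and otherwise

$$\omega=1-\tau\,\sigma_{\min}^2(M)\frac{\|M_{S,:}\|_F^2}{\|M_{S,:}\|_2^2}\le1-\frac{\sigma_{\min}^2(M)}{\|M\|_F^2}.$$

**Proof.** We have $r=M(\hat x-x)$ and $\|r\|_2\ge\sigma_{\min}(M)\|\hat x-x\|_2$, which settles the case $r=0$. Otherwise $x^+-x$ is the orthogonal projection of $\hat x-x$ onto the line through $M^T\eta$. Since $\eta^Tr=\|\eta\|_2^2$, the squared error decreases by

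$$\frac{\|\eta\|_2^4}{\|M^T\eta\|_2^2}\ge\frac{\|\eta\|_2^2}{\|M_{S,:}\|_2^2}\ge\tau\frac{\|M_{S,:}\|_F^2}{\|M_{S,:}\|_2^2}\|r\|_2^2\ge(1-\omega)\|x-\hat x\|_2^2 .\qquad□$$

**Theorem 2** Let $U$ have full column rank, $V$ have full row rank, and $x_0\in\mathcal R(V^T)$. Let $\varrho$ and $\vartheta$ bound the factors $\omega$ arising in Steps 1 and 2 of Algorithm 2, respectively. One may always take

$$\varrho=1-\frac{\sigma_{\min}^2(U)}{\|U\|_F^2},\qquad \vartheta=1-\frac{\sigma_{\min}^2(V)}{\|V\|_F^2}.$$

Then

$$\|x_t-x_\star\|_2\le\vartheta^{t/2}\|x_0-x_\star\|_2+\frac{(1+\sqrt\vartheta)\,\kappa_U}{\sigma_{\min}(V)}\|y_0-y_\star\|_2\sum_{\ell=0}^{t-1}\vartheta^{\ell/2}\varrho^{(t-\ell)/2}.$$

In particular, $x_t\to A^\dagger b$ linearly.

**Proof.** For $z_t=U(y_t-y_\star)$, the residual in Step 1 is $-U^Tz_t$. So $z_{t+1}$ arises from $z_t$ by a greedy step for $U^Tz=0$. Lemma 2 gives $\|y_t-y_\star\|_2\le\kappa_U\varrho^{t/2}\|y_0-y_\star\|_2$, as in (5).

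Step 2 is a greedy step for a consistent system with solution $\hat x=V^\dagger y_{t+1}$. Lemma 2 and the triangle inequality give

$$\|x_{t+1}-x_\star\|_2\le\sqrt\vartheta\,\|x_t-\hat x\|_2+\|\hat x-x_\star\|_2\le\sqrt\vartheta\,\|x_t-x_\star\|_2+(1+\sqrt\vartheta)\|\hat x-x_\star\|_2 .$$

Insert $\|\hat x-x_\star\|_2\le\|y_{t+1}-y_\star\|_2/\sigma_{\min}(V)$ and iterate. □

## 4. Numerical examples

Both examples are inconsistent systems, start from $x_0=0$ and $y_0=0$, and can be checked by hand.

**Example 1** Let $U=(1,0)^T$, $V=(1)$, $b=(1,1)^T$ and $0<\alpha<2$. Then $x_\star=y_\star=1$, $\kappa_U=\gamma_{\max}=1$, $c=\alpha$ and $\xi=\rho=(1-\alpha)^2$. Algorithm 1 gives

$$y_t-1=-(1-\alpha)^t,\qquad x_t-1=-(1+t\alpha)(1-\alpha)^t .$$

Thus (4) is an equality for every $t$ and every admissible $\alpha$.

For $\alpha=3/2$ we get $|x_1-x_\star|^2=25/16$. With $\varepsilon=2$, the second bound of [1, Theorem 1] equals $\frac34\left(1+\frac{27}{32}\right)=\frac{177}{128}<\frac{25}{16}$. The restriction on $\varepsilon$ in Remark 1 therefore cannot simply be dropped.

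**Example 2** Let

$$U=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad b=\begin{pmatrix}2\\2\\1\end{pmatrix},$$

so that $y_\star=(2,2)^T$ and $x_\star=(2,1)^T$. Step 1 of Algorithm 2 has $\tau=1/2$, selects both columns, and gives $y_1=y_\star$. Step 2 has $\tau=7/20$, selects only the first row, and gives $x_1=(2,0)^T$. Hence $\|x_1-x_\star\|_2^2=1$.

In the notation of [1, Theorem 2], we have $\Omega_0=\emptyset$ and $\tilde\gamma_0=1$, and both rate constants defined there are zero. The final bound of that theorem would then force $x_1=x_\star$, which is false. The same happens if one replaces $\sigma_{\min}(A)$ by $\sigma_{\min}(V)$, or $\sigma_{\max}(U)$ by $\sigma_{\min}(U)$, in those constants.

## 5. Conclusion

When $U$ has full column rank, the inner system is consistent and the step size is admissible, convergence of the BRGS-RK method follows from one second-moment estimate and the triangle inequality. The resulting bound (4) is attained in an example, and it implies the estimates of [1, Theorem 1] with the correction noted in Remark 1. When $V$ has full row rank, a recursion of the same form gives a valid linear rate for the greedy method.
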